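\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathtools}
\usepackage{bm}
\usepackage{cite}
\usepackage{amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rmrk}{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\hs}{\hat{\bm{\sigma}}}

\begin{document}

\title{An Elementary Proof of Block Selection by the Latent Optimally Partitioned-$\ell_2/\ell_1$ Penalty with Application to an Exact Blockwise Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the theorem of Kuroda, Cavalcante, and Yukawa that expresses the latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty as a weighted mixed $\ell_2/\ell_1$ norm over blocks of similar magnitudes. We trade the total variation term for nonnegative weights on the coordinates, after which optimality is the inequality $(t-a)^2\geq 0$ in each coordinate. The proof needs no derivatives, subdifferentials, or convexity, and it removes one hypothesis of the theorem. As an application, we obtain a necessary and sufficient test for a candidate partition.
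\end{abstract}

\section{Introduction}
The mixed $\ell_2/\ell_1$ norm \cite{Yuan} is the standard penalty for signals whose nonzero entries come in clusters, but the clusters must be specified in advance. The latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty of Kuroda and Kitahara \cite{KK} instead lets a latent vector of small total variation choose them. It has since been extended to graphs \cite{KKgraph}, nonconvex penalties \cite{Nonconvex}, and unfolded networks \cite{Unfolded}.

Kuroda, Cavalcante, and Yukawa \cite[Theorem~1]{KCY} identify the chosen blocks: if the magnitudes of a signal are nearly constant on each block of a partition, in a precise sense, then the penalty is a weighted mixed $\ell_2/\ell_1$ norm over that partition. Their argument reformulates a subdifferential optimality condition under prescribed zero and jump patterns. The version of \cite{KCY} available to us outlines this argument and defers the details, and we know of no other proof. The closest earlier result is the block formula for the wedge penalty of Micchelli, Morales, and Pontil \cite[Theorem~4.1]{MMP}. There the latent vector is monotone, and the formula is derived from the Karush--Kuhn--Tucker conditions for signals without zero entries.

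Our first aim is to prove the theorem of \cite{KCY} in full by completing a square (Sect.~\ref{sect:main}). We show that the objective function lies above a nonnegative combination of scalar functions, each visibly minimized by the claimed solution, and touches it at that solution. Two ingredients are borrowed. Completing a sign vector by a pseudo-inverse, as the hypothesis in \cite{KCY} suggests, is the usual way to build a dual certificate in sparse analysis regularization \cite{Vaiter}. The arithmetic--geometric mean inequality is applied to penalties of this type in \cite[Sect.~2]{MMP}, and weighted bounds of the same kind occur in the variational formulas of Obozinski and Bach \cite{OB}. Our contribution is to show that these two steps suffice, also at the zero entries of the signal and with one hypothesis fewer.

Our second aim is to replace the sufficient condition of the theorem by an exact one (Sect.~\ref{sect:test}). The proof of the theorem does not depend on that section.

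\section{Preliminaries}
Subscripts that are index sets select subvectors and submatrices, whose entries keep their original indices. We write $\mathrm{supp}(\bm{x})$ for the set of indices at which $\bm{x}$ is nonzero, $\bm{e}_n$ for the $n$th standard basis vector, and $\bm{1}$ for the all-one vector. The function $\mathrm{sgn}$ acts entrywise, with $\mathrm{sgn}(0)=0$. For a matrix $\bm{A}$, $\|\bm{A}\|_\infty$ is the operator norm induced by the $\ell_\infty$ norm. Empty vectors and matrices have norm zero. The only property of the Moore--Penrose pseudo-inverse that the proof uses is that $\bm{A}\bm{A}^\dagger\bm{r}=\bm{r}$ for every $\bm{r}$ in the range of $\bm{A}$.

\subsection{Block partitions and differences}
A \emph{block partition} of $\cJ\subset\{1,\ldots,N\}$ is a partition of $\cJ$ into nonempty intervals $\cB_k=\{n_k,\ldots,m_k\}$, $k=1,\ldots,K$, numbered from left to right. Let $\bm{U}\in\mathbb{R}^{|\cJ|\times K}$ have the indicator vector of $\cB_k$ as its $k$th column, so that $\bm{U}^\T$ sums a vector over each block. The matrix $\bm{D}\in\mathbb{R}^{(N-1)\times N}$ and its transpose act by
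\begin{align}
\label{eq:D}
(\bm{D}\bs)_n=\sigma_{n+1}-\sigma_n,\qquad
(\bm{D}^\T\bm{z})_n=z_{n-1}-z_n,
\end{align}
where $z_0:=z_N:=0$.

\subsection{The LOP-$\ell_2/\ell_1$ penalty and its additive form}
For real $a$ and $t$, let
\begin{align*}
\phi(a,t):=
\begin{dcases}
\frac{a^2}{2t}+\frac{t}{2}, & \text{if } t>0;\\
0, & \text{if } a=t=0;\\
\infty, & \text{otherwise}.
\end{dcases}
\end{align*}
For $a\geq0$, we have
\begin{align}
\label{eq:square}
\phi(a,t)\geq a,\quad\text{with equality exactly when } t=a.
\end{align}
Indeed, $\phi(a,t)-a=(t-a)^2/(2t)$ for $t>0$, and the case $t\leq0$ is read off from the definition.

Given $\bm{x}\in\mathbb{R}^N$, put $F(\bs):=\sum_{n=1}^N\phi(x_n,\sigma_n)$. The LOP-$\ell_2/\ell_1$ penalty \cite{KK} with parameter $\alpha\geq0$ is
\begin{align}
\label{eq:constrained}
\psi_\alpha(\bm{x}):=\min\{F(\bs)\mid \bs\in\mathbb{R}^N,\ \|\bm{D}\bs\|_1\leq\alpha\}.
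\end{align}
Its additive form, with parameter $\beta\geq0$, is the problem
\begin{align}
\label{eq:additive}
\operatorname*{minimize}_{\bs\in\mathbb{R}^N}\ G(\bs):=F(\bs)+\beta\|\bm{D}\bs\|_1 .
\end{align}
We call \eqref{eq:constrained} and \eqref{eq:additive} \emph{equivalent} if they have the same minimizers. The theorem in \cite{KCY} assumes that $\beta$, written $\beta_\alpha$ there, is chosen to make the two problems equivalent (see also Remark~\ref{rmrk:unique}).

\section{An elementary proof of block selection by the LOP-$\ell_2/\ell_1$ penalty}
\label{sect:main}
The statement below is \cite[Theorem~1]{KCY} without its hypothesis that $\hat\varsigma_k\neq\hat\varsigma_{k+1}$ for all $k<K$. We have also cleared a denominator in \eqref{eq:condition}, so that the condition makes sense when $\bm{A}^\dagger$ has norm zero.

\begin{theo}
\label{theo:main}
Let $\bm{x}\in\mathbb{R}^N$ and $0\leq\beta\leq1/4$, and let $(\cB_k)_{k=1}^K$ be a block partition of $\cJ:=\mathrm{supp}(\bm{x})$. Let $\hs\in\mathbb{R}^N$ and $\hat{\bm{\eta}}\in\mathbb{R}^K$ satisfy
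\begin{align}
\label{eq:sigma}
\hat\sigma_n&=
\begin{dcases}
0, & \text{if } n\notin\cJ;\\
\hat\varsigma_k:=\|\bm{x}_{\cB_k}\|_2/\sqrt{\nu_k}, & \text{if } n\in\cB_k,
\end{dcases}\\
\label{eq:eta}
\hat{\bm{\eta}}&=\bm{U}^\T\bm{D}_{\hI,\cJ}^\T\,\bm{s}_{\hI},
\end{align}
where $\nu_k:=|\cB_k|+2\beta\hat\eta_k$ (positive, as \eqref{eq:sigma} presupposes), $\bm{s}:=\mathrm{sgn}(\bm{D}\hs)$, and $\hI:=\mathrm{supp}(\bm{D}\hs)$. Put $\hI^c:=\{1,\ldots,N-1\}\setminus\hI$, $\bm{A}:=\bm{D}_{\hI^c,\cJ}^\T$, and
\begin{align}
\label{eq:r}
\bm{r}:=\Bigl(\frac{x_n^2}{2\hat\sigma_n^2}-\frac12\Bigr)_{n\in\cJ}-\beta\bm{D}_{\hI,\cJ}^\T\,\bm{s}_{\hI},
\end{align}
and assume that
\begin{align}
\label{eq:condition}
\|\bm{A}^\dagger\|_\infty\,\|\bm{r}\|_\infty\leq\beta .
\end{align}
Then $\hs$ solves \eqref{eq:additive}. For every $\alpha>0$ for which \eqref{eq:constrained} and \eqref{eq:additive} are equivalent,
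\begin{align}
\label{eq:value}
\psi_\alpha(\bm{x})=\sum_{k=1}^K\Bigl(\frac{\sqrt{\nu_k}}{2}+\frac{|\cB_k|}{2\sqrt{\nu_k}}\Bigr)\|\bm{x}_{\cB_k}\|_2 .
\end{align}
\end{theo}

\begin{proof}
\emph{The weights.}
By \eqref{eq:sigma} and \eqref{eq:eta}, the sum of $\bm{r}$ over $\cB_k$ is $\nu_k/2-|\cB_k|/2-\beta\hat\eta_k=0$. Hence $\bm{r}$ is a linear combination of the vectors $\bm{e}_{n+1}-\bm{e}_n$ with $n$ and $n+1$ in the same block. These are columns of $\bm{A}$ because $\hs$ is constant on blocks, so $\bm{A}\bm{A}^\dagger\bm{r}=\bm{r}$. Define $\bm{z}\in\mathbb{R}^{N-1}$ and $\bm{p}\in\mathbb{R}^N$ by
\begin{align*}
\bm{z}_{\hI}:=\beta\bm{s}_{\hI},\qquad
\bm{z}_{\hI^c}:=\bm{A}^\dagger\bm{r},\qquad
\bm{p}:=\bm{1}+2\bm{D}^\T\bm{z}.
\end{align*}
Then $\|\bm{z}\|_\infty\leq\beta$ by \eqref{eq:condition}, so $p_n\geq1-4\beta\geq0$ by \eqref{eq:D}. Moreover,
\begin{align}
\label{eq:weights}
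x_n^2=p_n\hat\sigma_n^2\qquad(n=1,\ldots,N).
\end{align}
On $\cJ$ this is \eqref{eq:r}, since $(\bm{D}^\T\bm{z})_{\cJ}=\beta\bm{D}_{\hI,\cJ}^\T\bm{s}_{\hI}+\bm{r}$. Off $\cJ$ both sides vanish.

\emph{The inequality.}
For every $\bs$ with $G(\bs)<\infty$,
\begin{align}
G(\bs)&\geq F(\bs)+\bm{z}^\T\bm{D}\bs\notag\\
&=\sum_{n=1}^N\Bigl(\phi(x_n,\sigma_n)+\frac{p_n-1}{2}\,\sigma_n\Bigr)\notag\\
&=\sum_{n=1}^N p_n\,\phi(\hat\sigma_n,\sigma_n)\ \geq\ \sum_{n=1}^N p_n\hat\sigma_n .
\label{eq:chain}
\end{align}
The four steps use, in order, $\|\bm{z}\|_\infty\leq\beta$, the definition of $\bm{p}$, \eqref{eq:weights}, and \eqref{eq:square}. (If $\sigma_n=0$, then $x_n=\hat\sigma_n=0$ and the $n$th terms are all zero.) At $\bs=\hs$ both inequalities are equalities, the first because $\bm{z}_{\hI}=\beta\bm{s}_{\hI}$ and the second by \eqref{eq:square}. Thus $\hs$ solves \eqref{eq:additive}.

If the two problems are equivalent, then
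\begin{align*}
\psi_\alpha(\bm{x})=F(\hs)=\sum_{k=1}^K\Bigl(\frac{\|\bm{x}_{\cB_k}\|_2^2}{2\hat\varsigma_k}+\frac{|\cB_k|\hat\varsigma_k}{2}\Bigr),
\end{align*}
which is \eqref{eq:value} by \eqref{eq:sigma}.
\end{proof}

\begin{rmrk}
The bound \eqref{eq:chain} compares \eqref{eq:additive} with a weighted problem that has no total variation term and whose signal is $\hs$ itself. That problem separates into $N$ copies of \eqref{eq:square}.

By contrast, the route outlined in \cite{KCY} requires the subdifferential of $G$, a sum of an extended-valued term and a nonsmooth composite term, at a point that lies on the boundary of its domain whenever $\bm{x}$ has a zero entry. It then imposes a zero set and a jump set, derives a sufficient condition under these restrictions, and verifies that condition. A vector such as $\bm{z}$ would appear on that route too. What \eqref{eq:chain} removes is the subdifferential computation, the restricted optimality condition, and the hypothesis $\hat\varsigma_k\neq\hat\varsigma_{k+1}$. The role of $\beta\leq1/4$ is simply to keep the weights nonnegative.
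\end{rmrk}

\begin{rmrk}
\label{rmrk:unique}
If $\beta<1/4$, then all the weights are positive, and \eqref{eq:square} and \eqref{eq:chain} show that $\hs$ is the only solution of \eqref{eq:additive}. In this case \eqref{eq:value} holds as soon as the two problems have one minimizer in common.

An admissible value of $\alpha$ can also be written down. Any solution $\bs'$ of \eqref{eq:additive} solves \eqref{eq:constrained} with $\alpha=\|\bm{D}\bs'\|_1$, since every feasible $\bs$ satisfies $F(\bs)\geq G(\bs')-\beta\alpha=F(\bs')$. Hence \eqref{eq:value} holds for $\alpha=\|\bm{D}\hs\|_1$, including when $\beta=1/4$.
\end{rmrk}

\begin{rmrk}
The same proof works when $\bm{D}$ is the oriented edge--vertex incidence matrix of a graph of maximum degree $\Delta\geq1$, the blocks induce connected subgraphs, and $\beta\leq1/(2\Delta)$. Indeed, the differences along the edges of a connected block span the zero-sum vectors on that block, and $p_n\geq1-2\Delta\beta\geq0$. No other property of $\bm{D}$ was used.
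\end{rmrk}

\begin{exmp}
We show that the constant $1/4$ is sharp. Take $\bm{x}=(1,1,0,2,2)^\T$ with blocks $\{1,2\}$ and $\{4,5\}$, and put $a:=(1+\beta)^{-1/2}$ and $\bs(t):=(a,a,t,2a,2a)^\T$. Then $\hs=\bs(0)$ and $\hat{\bm{\eta}}=(1,1)^\T$ satisfy \eqref{eq:sigma} and \eqref{eq:eta}. Here $\bm{r}=\frac{\beta}{2}(1,-1,-1,1)^\T$ and $\bm{A}^\dagger=\bm{A}^\T/2$ has norm one, so \eqref{eq:condition} holds for every $\beta\geq0$. However,
\begin{align*}
G(\bs(t))=G(\hs)+(\tfrac12-2\beta)t\qquad(0\leq t\leq a),
\end{align*}
so $\hs$ does not solve \eqref{eq:additive} for any $\beta>1/4$.

At $\beta=1/4$, every such $\bs(t)$ solves \eqref{eq:additive}, and hence solves \eqref{eq:constrained} with $\alpha=3a-2t$. For this $\alpha$ we get $\psi_\alpha(\bm{x})=F(\hs)+t/2$. Thus, at the endpoint, equivalence cannot be weakened to having one minimizer in common.
\end{exmp}

\section{Application of the argument to an exact blockwise test}
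\label{sect:test}
Condition \eqref{eq:condition} served only to supply a solution of $\bm{A}\bm{u}=\bm{r}$ with $\|\bm{u}\|_\infty\leq\beta$. Solving this equation by summation gives a test with no pseudo-inverse. It is the counterpart for \eqref{eq:additive} of the tube conditions of D\"umbgen and Kovac \cite{DK} and of the partial-sum conditions in \cite[Sect.~4]{MMP}. The hypothesis dropped from Theorem~\ref{theo:main} enters only in the converse.

\begin{prop}
In Theorem~\ref{theo:main}, condition \eqref{eq:condition} can be replaced by
\begin{align}
\label{eq:test}
\Bigl|\sum_{n=n_k}^{j}r_n\Bigr|\leq\beta\qquad(1\leq k\leq K,\ n_k\leq j<m_k).
\end{align}
Conversely, if $\hs$ satisfies \eqref{eq:sigma} and \eqref{eq:eta}, solves \eqref{eq:additive}, and has $\hat\varsigma_k\neq\hat\varsigma_{k+1}$ for all $k<K$, then \eqref{eq:test} holds.
\end{prop}

\begin{proof}
Put $u_j:=-\sum_{n=n_k}^{j}r_n$ if $n_k\leq j<m_k$ for some $k$, and $u_j:=0$ for all other $j\in\hI^c$. Since $\bm{r}$ sums to zero on each block, \eqref{eq:D} gives $\bm{A}\bm{u}=\bm{r}$. Condition \eqref{eq:test} says that $\|\bm{u}\|_\infty\leq\beta$, so the proof of Theorem~\ref{theo:main} applies with $\bm{z}_{\hI^c}:=\bm{u}$.

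For the converse, fix $n_k\leq j<m_k$ and add a small $t\in\mathbb{R}$ to $\hat\sigma_{n_k},\ldots,\hat\sigma_j$. Either $n_k=1$ or $\hs$ jumps between $n_k-1$ and $n_k$. Hence $\|\bm{D}\hs\|_1$ changes by $ts_{n_k-1}+|t|$, where $s_0:=0$, and $G$ changes by
\begin{align*}
t\sum_{n=n_k}^{j}\Bigl(\frac12-\frac{x_n^2}{2\hat\sigma_n^2}\Bigr)+\beta ts_{n_k-1}+\beta|t|+O(t^2).
\end{align*}
By \eqref{eq:D}, \eqref{eq:r}, and $s_j=0$, this equals $tu_j+\beta|t|+O(t^2)$. It is nonnegative for both signs of $t$, so $|u_j|\leq\beta$.
\end{proof}

\end{document}
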